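\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pbest}{p^{\mathrm{best}}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Self-Consuming Generative Models with Curated Data\\ Optimize Every Reward: Sharp Rates and Limit Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model drifts toward high rewards when it is repeatedly retrained on samples that users picked among $K$ of its outputs. \citet{ferbach} proved that this loop converges in KL divergence if the reward is bounded above and its maximum has positive initial probability. We study the same loop, for every finite $K\ge2$, without these hypotheses. First, we prove a non-asymptotic inequality valid for every initial model and every reward. It shows that the reward always tends to its essential supremum, and it gives the worst-case number of rounds with the sharp constant. Second, for rewards bounded above, we compare round $t$ with the RLHF optimum at regularization $K/((K-1)t)$, and we find an exact equivalent of the KL divergence in the theorem of Ferbach et al. Third, for unbounded rewards with a regular tail, we show that the loop follows best-of-$K^t$ sampling instead. The reward distribution then collapses if and only if its tail is lighter than exponential. In that case it becomes Gaussian, with an explicit variance, and trails best-of-$K^t$ by an explicit constant. For Gaussian rewards and pairwise choices, this constant is $\pi^2/(12\log 2)$.
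\end{abstract}

\section{Introduction}

People who use a generative model usually look at a few outputs and publish the one they like. Later models are trained on what was published. The synthetic part of a training set has therefore passed through human choice, and this choice acts again at each generation.

\citet{ferbach} introduced a model of this process, in which one of $K$ samples is kept with probability proportional to the exponential of a reward. Their main convergence theorem concerns retraining on the kept samples alone. It states that the model converges in Kullback--Leibler (KL) divergence to the initial model conditioned on the set of maximal reward. It assumes that the reward is bounded above and that this set has positive probability, and it gives no rate. \citet{zhao} extended it to noisy curators and kept both hypotheses. Ferbach et al.\ also observed that, in the limit $K\to\infty$, round $t$ of the loop solves the problem of Reinforcement Learning from Human Feedback (RLHF) with regularization $1/t$.

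These results leave out basic cases. A smooth reward with an isolated maximizer has no atom at its maximum. A linear reward under a Gaussian model is unbounded. Interfaces also show few candidates, and we will see that the limits $K\to\infty$ and $t\to\infty$ do not commute. Our goal is to describe the loop at a fixed $K$ in all these cases.

\xhdr{Main contributions}
\begin{itemize}
\item We prove that the loop optimizes \emph{every} reward from \emph{every} initial model (Theorem~\ref{thm:any}). The bound is explicit and sharp in the worst case (Corollary~\ref{cor:minimax}), and the argument covers noisy curators (Proposition~\ref{prop:noise}).
\item For rewards bounded above, we prove the connection with RLHF at finite $K$, where the regularization is $K/((K-1)t)$ (Theorem~\ref{thm:rlhf}). Under the hypotheses of Ferbach et al., we give an exact equivalent of their KL divergence (Theorem~\ref{thm:rate}).
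\item For unbounded rewards with a regular tail, we identify three regimes. With a heavy tail the loop is asymptotically best-of-$K^t$ sampling, and with an exponential tail it moves at constant speed without collapsing (Theorem~\ref{thm:heavy}). With a light tail it collapses, and we find the position, width and shape of the reward distribution (Theorem~\ref{thm:light}).
\end{itemize}

\section{Iterative retraining with a finite curation pool}\label{sec:results}

Section~\ref{sec:any} treats arbitrary rewards. Sections~\ref{sec:bounded} and~\ref{sec:unbounded} give finer results for bounded and unbounded rewards. All proofs are in Appendix~\ref{app}.

\xhdr{Notation and conventions}
The model at round $t$ has density $p_t$ on an arbitrary measure space, with probability $\sP_t$ and expectation $\E_t$. The reward $r$ is a real measurable function, and $r_*\in\R\cup\{+\infty\}$ is its essential supremum under $p_0$. The integer $K\ge2$ is fixed. We write $F(y)=\sP_0(r\le y)$, $\bar F=1-F$, and $Q(u)=\inf\{y:\bar F(y)\le u\}$ for $u\in(0,1)$. Total variation distance is $\TV$. We set
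\[
\kappa=\frac{K-1}{K},\qquad h(u)=\frac{Ke^u}{e^u+K-1},\qquad k(u)=(\log h)'(u)=\frac{K-1}{e^u+K-1}.
\]

\xhdr{Choice model and retraining loop}
We use the fully synthetic loop of \citet{ferbach}. A user sees independent samples $x_1,\dots,x_K\sim p_t$ and keeps $x_i$ with probability $e^{r(x_i)}/\sum_je^{r(x_j)}$. Maximum likelihood over all distributions makes $p_{t+1}$ the law of the kept sample. By symmetry of the pool,
\begin{equation}\label{eq:loop}
p_{t+1}(x)=p_t(x)\,H_t(r(x)),\qquad H_t(\rho)=\E\left[\frac{Ke^\rho}{e^\rho+W_t}\right],\qquad W_t=\sum_{i=1}^{K-1}e^{r(x_i)},
\end{equation}
where $x_1,\dots,x_{K-1}\sim p_t$ are independent. The function $H_t$ is smooth and increasing, with values in $(0,K)$. If the reward is constant and equal to $m$ under $p_t$, then $H_t(\rho)=h(\rho-m)$.

\subsection{Iterative retraining with an arbitrary reward}\label{sec:any}

Our first result says that each round multiplies the odds of high rewards against low rewards by at least a fixed factor, whatever lies between them.

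\begin{thm}\label{thm:any}
Let $p_0$ and $r$ be arbitrary, and let $\rho\in\R$, $\Delta>0$ and $t\ge0$. If $F(\rho-\Delta)>0$, then
\begin{equation}\label{eq:odds}
\frac{\sP_{t+1}(r\ge\rho)}{\sP_{t+1}(r\le\rho-\Delta)}\ \ge\ h(\Delta)\,\frac{\sP_{t}(r\ge\rho)}{\sP_{t}(r\le\rho-\Delta)} .
\end{equation}
In all cases,
\begin{equation}\label{eq:sandwich}
F(\rho-\Delta)^{K^t}\ \le\ \sP_t(r\le\rho-\Delta)\ \le\ \frac{1}{1+h(\Delta)^t\,\sP_0(r\ge\rho)} .
\end{equation}
In particular, the reward under $p_t$ tends to $r_*$ in probability, whether $r_*$ is finite or not.
\end{thm}

When $r_*<\infty$, bounded convergence gives $\E_t[e^r]\to e^{r_*}$ and $\mathrm{Var}_t(e^r)\to0$, which are the limits found by Ferbach et al. The next statement shows how sharp \eqref{eq:sandwich} is.

\begin{cor}\label{cor:minimax}
Let $\eps\in(0,1/2)$.
\begin{enumerate}
\item[(a)] Let $\delta\in(0,1/2)$ and $\Delta>0$. Let $T$ be the least $t$ such that $\sP_t(r\le\rho-\Delta)\le\eps$ for all $(p_0,r,\rho)$ with $\sP_0(r\ge\rho)\ge\delta$. Then
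\[
\frac{\log\frac{1-\eps}{\delta}}{\log h(\Delta)}\ \le\ T\ \le\ \left\lceil\frac{\log\frac{1-\eps}{\eps\delta}}{\log h(\Delta)}\right\rceil .
\]
\item[(b)] For all $p_0$, $r$ and $t$ with $\eps K^t>e$, with $\sP_t$-probability at least $1-2\eps$,
\[
Q\Big(\frac{e}{\eps K^t}\Big)-\log(Kt)\ <\ r\ \le\ Q\Big(\frac{\eps}{K^t}\Big).
\]
For any $\eta\in(0,1)$, this becomes false for large $t$ if $\log(Kt)$ is replaced by $(1-\eta)\log t$.
\end{enumerate}
\end{cor}

\xhdr{Discussion}
Part (a) gives $T\sim\log(1/\delta)/\log h(\Delta)$ as $\delta\to0$. In part (b), the two quantiles bracket the largest reward among $K^t$ samples of $p_0$. Thus the errors of the users over all $t$ rounds cost at most $\log t+O(1)$ in reward, and they can cost that much to leading order.

The argument also applies to the curators of \citet{zhao} with stationary noise.

\begin{prop}\label{prop:noise}
Suppose the weights $e^{r(x_i)}$ are replaced by $e^{r(x_i)+\xi_i}$, where the real variables $\xi_i$ are i.i.d.\ and independent of the samples. Then Theorem~\ref{thm:any} holds with $h(\Delta)$ replaced by a number $h_\xi(\Delta)>1$ that depends only on $K$, $\Delta$ and the law of the noise. If $\omega=\sP_0(r=r_*)>0$, then for all $\Delta>0$,
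\[
\sP_t(r<r_*)\le\omega^{-1}\big(h_\xi(\Delta)^{-t}+\sP_0(r_*-\Delta<r<r_*)\big).
\]
\end{prop}

\subsection{Iterative retraining with a reward bounded above}\label{sec:bounded}

We now assume $r_*<\infty$. Without an atom at $r_*$, the limit used by Ferbach et al.\ is undefined, so we compare $p_t$ with a moving target. Let
\[
\pi_t=p_0\,e^{\kappa t(r-r_*)+\Lambda_t},\qquad \Lambda_t=-\log\E_0\big[e^{\kappa t(r-r_*)}\big]\ge0 .
\]
By the Gibbs variational principle, $\pi_t$ maximizes the RLHF objective $\E_\pi[r]-\beta\KL(\pi\|p_0)$ for $\beta=K/((K-1)t)$.

\begin{thm}\label{thm:rlhf}
If $r_*<\infty$, then for all $t\ge1$,
\[
\KL(\pi_t\|p_t)\le 240K^2\,\frac{(1+\Lambda_t)^2}{t}.
\]
The right side tends to $0$ if $u\log\sP_0(r\ge r_*-u)\to0$ as $u\downarrow0$. It is $O(\log^2t/t)$ if $\sP_0(r\ge r_*-u)$ is at least a power of $u$ for small $u$.
\end{thm}

\xhdr{Connection with RLHF}
For bounded rewards, a finite pool slows the loop by the factor $\kappa$. With pairwise choices, the regularization after $t$ rounds is $2/t$, twice the value obtained by letting $K\to\infty$ first.

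We next return to the setting of Ferbach et al. Suppose $\omega=\sP_0(r=r_*)>0$, and let $p_*=p_0\one_{r=r_*}/\omega$. Their theorem is that $\KL(p_*\|p_t)\to0$. If $\omega=1$, then $p_t=p_*$ for all $t$. Otherwise, define the gap
\[
\Delta_*=\sup\{u\ge0:\sP_0(r_*-u<r<r_*)=0\}<\infty .
\]

\begin{thm}\label{thm:rate}
Suppose $0<\omega<1$. There is a constant $C_*\in[1,\infty)$, equal to $1$ when $\Delta_*=0$, such that
\[
\KL(p_*\|p_t)\ \sim\ \frac{C_*}{\omega}\,\E_0\big[h(r-r_*)^t\,\one_{r<r_*}\big]\qquad(t\to\infty).
\]
In particular, $\KL(p_*\|p_t)^{1/t}\to K/(1+(K-1)e^{\Delta_*})$. If $\sP_0(r_*-u\le r<r_*)\sim bu^\alpha$ as $u\downarrow0$, with $b,\alpha>0$, then
\[
\KL(p_*\|p_t)\sim\frac{b\,\Gamma(1+\alpha)}{\omega\,(\kappa t)^\alpha}.
\]
\end{thm}

The convergence is therefore exponential if and only if there is a gap below the maximal reward.

\subsection{Iterative retraining with an unbounded reward}\label{sec:unbounded}

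One round multiplies the density by at most $K$. When $r_*=\infty$, this cap sets the speed of the loop. The natural benchmark is the law $\pbest_t$ of the sample of highest reward among $K^t$ independent samples of $p_0$, with ties broken uniformly. Its typical reward is
\[
q_t=Q(K^{-t}).
\]
Corollary~\ref{cor:minimax}(b) makes this comparison for every reward. To obtain limits, we ask for regularity of the upper tail only.

\begin{ass}\label{ass:tail}
On some half-line $[\rho_0,\infty)$, the law of $r$ under $p_0$ has a density $e^{-V}$, where $V$ is $C^2$ and $V'(\rho)\to\gamma\in[0,\infty]$ as $\rho\to\infty$. If $\gamma=\infty$, then also $V''(\rho)/V'(\rho)\to\nu\in[0,\infty)$.
\end{ass}

Pareto and log-normal laws have $\gamma=0$. Gamma and logistic laws have $0<\gamma<\infty$. Gaussian laws and Weibull laws of shape greater than one have $\gamma=\infty$ and $\nu=0$. Gompertz laws have $\gamma=\infty$ and $\nu>0$.

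\begin{thm}\label{thm:heavy}
Suppose Assumption~\ref{ass:tail} holds.
\begin{enumerate}
\item[(a)] If $\gamma=0$, then $\TV(p_t,\pbest_t)\to0$.
\item[(b)] If $0<\gamma<\infty$, then $q_t\sim t\log K/\gamma$ and the laws of $r-q_t$ under $p_t$ are tight. Each of their limit points has a density bounded by $u\mapsto\gamma e^{-\gamma u}$.
\end{enumerate}
\end{thm}

For light tails, let $\hat k(\nu)=\int_0^\infty k(u)e^{-\nu u}\,du$, so that $\hat k(0)=\log K$. Define
\[
L_K(0)=\frac1{\log K}\int_0^\infty\log\big(1+(K-1)e^{-u}\big)\,du,\qquad
L_K(\nu)=\frac1\nu\log\frac{\log K}{\hat k(\nu)}\quad(\nu>0).
\]

\begin{thm}\label{thm:light}
Suppose Assumption~\ref{ass:tail} holds with $\gamma=\infty$, and let $\mu_t$ be the law of $r$ under $p_t$. There are numbers $z_t$ such that $\TV\big(\mu_t,\mathcal N(z_t,v_t)\big)\to0$, where
\[
z_t=q_t-L_K(\nu)+o(1),\qquad v_t=\frac{K\log K}{(K-1)\,V'(q_t)}\longrightarrow0 .
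\]
\end{thm}

\xhdr{Discussion}
Say that the reward \emph{collapses} if $r-z_t\to0$ in $\sP_t$-probability for some numbers $z_t$. Under Assumption~\ref{ass:tail}, this happens if and only if $\gamma=\infty$. Indeed, in Theorem~\ref{thm:heavy}(b) the limit points have densities. In Theorem~\ref{thm:heavy}(a), the variable $K^t\bar F(r)$ has an exponential limit law while $\bar F(\rho+1)/\bar F(\rho)\to1$, which excludes collapse.

The proof of Theorem~\ref{thm:light} has three parts. Inequality~\eqref{eq:odds} shows that $p_s$ can be spread across a given reward level for only a few rounds. This lets us replace $H_s(\rho)$ by $h(\rho-m_s)$, where $m_s$ is the median reward, with a small \emph{total} error over all rounds. The first-order condition at the mode then becomes a convolution equation for the number of rounds that the median spends at each level. Wiener's Tauberian theorem identifies the solution, and Laplace's method gives the limit law.

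\section{Related work}

\xhdr{Retraining on curated data}
The model, formula~\eqref{eq:loop}, the limit $p_*$ and the comparison with RLHF for $K\to\infty$ are due to \citet{ferbach}. \citet{zhao} add preference noise and study convergence and stability with and without real data. Their KL convergence theorem for the fully synthetic loop with finite $K$ follows from Proposition~\ref{prop:noise}, since $\KL(p_*\|p_t)=-\log\sP_t(r=r_*)$. For continuous rewards on a compact space, \citet{game} bound the mass away from the maximizers by $Ce^{-ct}$, with unspecified constants, in a loop with two aligned curators. Other recent work changes the curator, by using several rewards \citep{plural} or preferences that evolve with the model \citep{wei}. We know of no earlier exact rate for the finite-$K$ loop, nor of a limit theorem for it with unbounded rewards.

\xhdr{Selection dynamics and tournaments}
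For $K=\infty$ the loop is an exponential tilt, whose Gaussian and Gamma limits are classical \citep{balkema,smerlak}. With a curator who always picks the best sample, $t$ rounds give exactly best-of-$K^t$; \citet{sessa} use this composition rule for alignment. In general, $p_t$ is the law of the winner of a knockout tournament with $K^t$ independent entrants. \citet{bennaim} study such tournaments with a constant upset probability, and \citet{adler} with fixed Bradley--Terry strengths. The idea of following a concentrating population through the maximum of its log-density comes from adaptive dynamics \citep{diekmann}. We use that idea in the proof of Theorem~\ref{thm:light}, but no result of that theory.

\section{Examples}

The examples below are consequences of the theorems. We report no numerical experiments.

\xhdr{Clipped distance}
In their planar experiment, \citet{ferbach} use a reward of the form $r(x)=-c\max\{0,\|x-x_*\|-R\}$. Suppose $p_0$ is continuous and positive. Then $\omega$ is the mass of the disc, and $\sP_0(-u\le r<0)\sim bu$, where $cb$ is the integral of $p_0$ along its boundary. Theorem~\ref{thm:rate} gives $\KL(p_*\|p_t)\sim b/(\omega\kappa t)$.

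\xhdr{A smooth peak}
Let $r$ have a unique, well-separated, nondegenerate maximum in $\R^d$, at which $p_0$ is continuous and positive. Then $\sP_0(r\ge r_*-u)\sim bu^{d/2}$ for some $b>0$, so $\E_0[e^{\theta(r-r_*)}]\sim b\,\Gamma(1+d/2)\theta^{-d/2}$. The Laplace transform of $\kappa t(r_*-r)$ under $\pi_t$ therefore tends to $s\mapsto(1+s)^{-d/2}$. By Theorem~\ref{thm:rlhf} and Pinsker's inequality, $\kappa t(r_*-r)$ under $p_t$ converges in law to $\mathrm{Gamma}(d/2,1)$.

\xhdr{A linear reward}
Let $p_0=\mathcal N(0,I_d)$ and $r(x)=\langle w,x\rangle$ with $w\neq0$. For $K=\infty$, the reward at round $t$ has law $\mathcal N(t\|w\|^2,\|w\|^2)$: it grows linearly and keeps its variance. For finite $K$, Theorem~\ref{thm:light} gives
\[
z_t=\|w\|\sqrt{2t\log K}-L_K(0)+o(1),\qquad v_t\sim\frac{\|w\|}{\kappa}\sqrt{\frac{\log K}{2t}} .
\]
The reward grows like $\sqrt t$ and collapses. The lag does not depend on $w$, and $L_2(0)=\pi^2/(12\log2)\approx1.187$.

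\section{Conclusion and open questions}

Curated retraining optimizes every reward, at a worst-case speed that we determined. For bounded rewards with enough mass near the maximum, it follows the RLHF path, slowed by the factor $(K-1)/K$. For unbounded rewards with a regular tail, it follows best-of-$K^t$.

One case is incomplete. For exponential tails we proved tightness and absence of collapse, but not that the law of $r-q_t$ converges. We also kept the idealization of the original theorem, namely infinitely many samples and an unrestricted model class. With finitely many samples, the tail of mass $K^{-t}$ eventually goes unobserved, and it is open how long our asymptotics remain accurate.

\section{Broader impacts}

This work is theoretical. It shows that the long-run output of a curated loop is decided by the extreme tail of the reward, where a learned reward may be least reliable. This is a reason to examine that tail before retraining on curated data.

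\appendix
\section{Appendix}\label{app}
\subsection{Proofs}

Adding a constant to $r$ does not change the loop. Throughout, we write
\[
\Phi_t(\rho)=\sum_{s=0}^{t-1}\log H_s(\rho),\qquad\text{so that}\qquad p_t=p_0\,e^{\Phi_t(r)} .
\]
The function $\Phi_t$ is finite, nondecreasing and at most $t\log K$. In particular, all the $\sP_t$ have the same null sets.

\subsubsection{Proof of Theorem~\ref{thm:any}}

Shift $r$ so that $\rho=\Delta$. Let $A=\{r\ge\Delta\}$, $B=\{r\le0\}$ and $\tilde r=\min\{\max\{r,0\},\Delta\}$. Fix a pool. Let $w_A$, $w_B$ and $w_M$ be the sums of the weights $e^{r(x_i)}$ over the samples in $A$, in $B$ and in neither. The kept sample lies in $A$ with probability $w_A/(w_A+w_B+w_M)$, and in $B$ with probability $w_B/(w_A+w_B+w_M)$.

Replacing $r$ by $\tilde r$ can only lower $w_A$ and raise $w_B$, and it preserves $w_M$. So it can only lower the first probability and raise the second. Averaging over the pool, with $\tilde W=\sum_{i=1}^{K-1}e^{\tilde r(x_i)}\ge K-1$, we get
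\[
\sP_{t+1}(A)\ge\sP_t(A)\,\E\Big[\frac{Ke^\Delta}{e^\Delta+\tilde W}\Big],\qquad
\sP_{t+1}(B)\le\sP_t(B)\,\E\Big[\frac{K}{1+\tilde W}\Big].
\]
The map $w\mapsto e^\Delta(1+w)/(e^\Delta+w)$ is increasing and equals $h(\Delta)$ at $w=K-1$. Hence the first expectation is at least $h(\Delta)$ times the second, which proves \eqref{eq:odds}.

If $\sP_0(B)>0$, iterating \eqref{eq:odds} gives $(1-\sP_t(B))/\sP_t(B)\ge h(\Delta)^t\sP_0(A)$. This is the upper bound in \eqref{eq:sandwich}, which is trivial if $\sP_0(B)=0$. The kept sample lies in $B$ whenever the whole pool does, so $\sP_{t+1}(B)\ge\sP_t(B)^K$. This gives the lower bound.

Finally, given $y<r_*$, apply \eqref{eq:sandwich} with $\rho\in(y,r_*)$ and $\Delta=\rho-y$. Since $h(\Delta)>1$ and $\sP_0(r\ge\rho)>0$, we get $\sP_t(r\le y)\to0$. \qed

\subsubsection{Proof of Corollary~\ref{cor:minimax}}

Consider a reward equal to $\Delta$ with initial probability $\delta$ and to $0$ otherwise. Then $W_s\ge K-1$, so $H_s(\Delta)\le h(\Delta)$ and
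\begin{equation}\label{eq:twopoint}
\sP_t(r=\Delta)\le\delta\,h(\Delta)^t .
\end{equation}

(a) The upper bound follows from \eqref{eq:sandwich}. For the lower bound, \eqref{eq:twopoint} forces $\delta h(\Delta)^T\ge1-\eps$.

(b) We have $\bar F(Q(u))\le u\le\sP_0(r\ge Q(u))$. Since $p_t\le K^tp_0$, the upper inequality fails with probability at most $\eps$. For the lower one, apply \eqref{eq:sandwich} with $\rho=Q(e/(\eps K^t))$ and $\Delta=\log(Kt)$. Here $h(\Delta)^t=K^t(1+\kappa/t)^{-t}\ge K^t/e$, so the failure probability is at most $\eps$.

For sharpness, take the two-valued reward with $\Delta=(1-\eta/2)\log t$ and $\delta=tK^{-t}$. For $t>e/\eps$ we have $Q(e/(\eps K^t))=\Delta$. By \eqref{eq:twopoint}, $\sP_t(r=\Delta)\le t\,(1+(K-1)t^{\eta/2-1})^{-t}\to0$. Thus $r=0<\Delta-(1-\eta)\log t$ with probability tending to one. \qed

\subsubsection{Proof of Proposition~\ref{prop:noise}}

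For $y\in[0,\Delta]^{K-1}$, define
\[
\Pi(u,y)=\E\Big[\frac{e^{u+\xi_K}}{e^{u+\xi_K}+\sum_{i<K}e^{y_i+\xi_i}}\Big],\qquad h_\xi(\Delta)=\min_y\frac{\Pi(\Delta,y)}{\Pi(0,y)} .
\]
The function $\Pi$ is positive, continuous and strictly increasing in $u$, so $h_\xi(\Delta)>1$ by compactness. The replacement of $r$ by $\tilde r$ works for each value of the noise. With $Y=(\tilde r(x_i))_{i<K}$, it gives
\[
\sP_{t+1}(A)\ge K\sP_t(A)\E[\Pi(\Delta,Y)],\qquad\sP_{t+1}(B)\le K\sP_t(B)\E[\Pi(0,Y)].
\]
The rest of the proof of Theorem~\ref{thm:any} is unchanged.

The ratio $p_t/p_0$ is still a nondecreasing function of $r$, so it is almost surely at most $1/\omega$. This bounds $\sP_t(r_*-\Delta<r<r_*)$. The bound on $\sP_t(r\le r_*-\Delta)$ comes from \eqref{eq:sandwich} with $\rho=r_*$. \qed

\subsubsection{Additional lemma: the loop seen from the maximal reward}

In this subsection and the next two, we take $r_*=0$ and set $g=-r\ge0$. Let
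\[
\zeta_s=1-\E_s[e^r],\qquad\psi_t(g)=\prod_{s<t}\frac{H_s(-g)}{H_s(0)} .
\]
Then $\psi_t$ is nonincreasing, $\psi_t(0)=1$, and $p_t=p_0\psi_t(g)/\E_0[\psi_t(g)]$. The function $-\log h(-g)=\log(1-\kappa+\kappa e^g)$ is the cumulant generating function of a Bernoulli variable of mean $\kappa$. Jensen's inequality and Hoeffding's lemma give
\begin{equation}\label{eq:hoeffding}
\kappa g\le-\log h(-g)\le\min\{g,\ \kappa g+g^2/8\}.
\end{equation}

\begin{lem}\label{lem:top}
For all $g\ge0$ and $s,t\ge0$,
\[
1\le\frac{H_s(-g)}{H_s(0)\,h(-g)}\le\exp\big(K^2ge^{2g}\zeta_s\big),\qquad\text{and}\qquad\sum_{s<t}\zeta_s\le4\Lambda_t .
\]
\end{lem}

\begin{proof}
We have $0<W_s\le K-1$ and $\E[K-1-W_s]=(K-1)\zeta_s$. By Jensen's inequality, $H_s(0)\ge1/(1-\kappa\zeta_s)\ge e^{\kappa\zeta_s}\ge1$. Write
\[
\frac{H_s(-g)}{H_s(0)}=\E[Df(W_s)],\qquad D=\frac{K}{(1+W_s)H_s(0)},\qquad f(w)=\frac{1+w}{1+we^g}.
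\]
Here $\E[D]=1$ and $0\le D\le K$. The function $f$ is nonincreasing, with $|f'|\le e^g-1\le ge^g$ and $f(K-1)=h(-g)$. Hence
\[
0\le\E[Df(W_s)]-h(-g)\le K^2ge^g\zeta_s .
\]
Dividing by $h(-g)\ge e^{-g}$ gives the first claim.

In particular $\psi_t(g)\ge e^{-tg}$, and $\E_0[e^{-tg}]\ge e^{-\Lambda_t/\kappa}$ by Jensen's inequality. Since $p_t$ has mass one,
\[
1=\E_0[\psi_t(g)]\prod_{s<t}H_s(0)\ge\exp\Big(\kappa\sum_{s<t}\zeta_s-\Lambda_t/\kappa\Big).
\]
The second claim follows because $\kappa\ge1/2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rlhf}}

Write $\theta=\kappa t\ge t/2$ and $\Lambda=\Lambda_t$. Then $\KL(\pi_t\|p_t)=I_1+I_2$, where
\[
I_1=\E_{\pi_t}[-\theta g-\log\psi_t(g)],\qquad I_2=\Lambda+\log\E_0[\psi_t(g)] .
\]
By Lemma~\ref{lem:top} and \eqref{eq:hoeffding}, $I_1\le t\,\E_{\pi_t}[g^2]/8$. Under $\pi_t$, the event $\{g>u\}$ has probability at most $e^{\Lambda-\theta u}$. So $\theta g$ is stochastically dominated by $\Lambda$ plus a standard exponential variable, and $\E_{\pi_t}[(\theta g)^2]\le2(1+\Lambda)^2$. Thus $I_1\le(1+\Lambda)^2/t$.

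For $I_2$, let $b=4e^2K^2\Lambda$. If $b\ge\theta/4$, then $I_2\le\Lambda\le4b\Lambda/\theta$, since $\psi_t\le1$. Suppose now that $b<\theta/4$. Lemma~\ref{lem:top} and \eqref{eq:hoeffding} give $\psi_t(g)\le e^{-(\theta-b)g}$ for $g\le1$. By monotonicity, $\psi_t(g)\le e^{-(\theta-b)}$ for $g>1$. Jensen's inequality gives $\E_0[e^{-(\theta-b)g}]\le e^{-\Lambda(1-b/\theta)}$. Using $\Lambda\le b<\theta/4$, we obtain
\[
I_2\le\log\big(e^{b\Lambda/\theta}+e^{-\theta/2}\big)\le b\Lambda/\theta+2/\theta .
\]
In both cases $I_2\le(32e^2K^2\Lambda^2+4)/t$. Since $32e^2<237$, the stated bound follows.

For the last claims, use $\Lambda_t\le tu-\log\sP_0(g\le u)$, valid for all $u>0$. Under the first condition, $u=\eta/\sqrt t$ gives $\limsup\Lambda_t/\sqrt t\le\eta$ for every $\eta>0$. Under the second, $u=1/t$ gives $\Lambda_t=O(\log t)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:rate}}

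As observed by \citet{ferbach}, $p_t$ is proportional to $p_*$ on $\{g=0\}$. Hence
\begin{equation}\label{eq:klatom}
\KL(p_*\|p_t)=-\log\sP_t(g=0)=\log\Big(1+\frac{\E_0[\psi_t(g)\one_{g>0}]}{\omega}\Big).
\end{equation}
We have $\Lambda_t\le\log(1/\omega)$, so $\sum_s\zeta_s<\infty$ by Lemma~\ref{lem:top}. By the same lemma, $c_t(g)=\psi_t(g)/h(-g)^t$ increases with $t$ and converges locally uniformly on $[0,\infty)$. Its limit $c_\infty\ge1$ is continuous, and $c_\infty(0)=1$. Set $C_*=c_\infty(\Delta_*)$.

Let $M_t=\E_0[h(-g)^t\one_{g>0}]$, which tends to $0$. For every $\eta>0$,
\begin{equation}\label{eq:Mt}
\sP_0(0<g\le\Delta_*+\eta)\,h(-\Delta_*-\eta)^t\le M_t\le h(-\Delta_*)^t ,
\end{equation}
and the probability on the left is positive. So the region $\{g>\Delta_*+2\eta\}$ contributes $o(M_t)$ to $M_t$. Its contribution to $\E_0[\psi_t(g)\one_{g>0}]$ is at most
\[
\psi_t(\Delta_*+2\eta)\le c_\infty(\Delta_*+2\eta)\,h(-\Delta_*-2\eta)^t=o(M_t).
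\]
On the rest of $\{g>0\}$, almost surely $g\in[\Delta_*,\Delta_*+2\eta]$. Letting $t\to\infty$ and then $\eta\to0$ gives $\E_0[\psi_t(g)\one_{g>0}]\sim C_*M_t$. With \eqref{eq:klatom}, this proves the equivalent. The limit of the $t$-th root follows from \eqref{eq:Mt}.

In the polynomial case $\Delta_*=0$. Let $Y=-\log h(-g)$. By \eqref{eq:hoeffding}, $\sP_0(0<Y\le y)\sim b(y/\kappa)^\alpha$ as $y\downarrow0$. Dominated convergence then gives
\[
M_t=\int_0^\infty e^{-y}\,\sP_0(0<Y\le y/t)\,dy\sim b\,\Gamma(1+\alpha)(\kappa t)^{-\alpha}.
\]
This completes the proof. \qed

\subsubsection{Proof of Theorem~\ref{thm:heavy}}

We have $e^{V(\rho)}\bar F(\rho)=\int_0^\infty e^{V(\rho)-V(\rho+u)}du\to1/\gamma$, by dominated convergence if $\gamma>0$ and by Fatou's lemma if $\gamma=0$. Hence
\begin{equation}\label{eq:hazard}
(-\log\bar F)'(\rho)\to\gamma .
\end{equation}
Fix $x>0$ and let $\rho_t(x)=Q(xK^{-t})$. For large $t$ we have $\bar F(\rho_t(x))=xK^{-t}$. By \eqref{eq:hazard}, $\rho_t(x)/t\to\log K/\gamma\in(0,\infty]$.

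\xhdr{A lower bound on the density}
Restrict the expectation in \eqref{eq:loop} to the event that all $K-1$ rewards are at most $\rho-u$. The lower bound in \eqref{eq:sandwich} gives $H_s(\rho)\ge h(u)F(\rho-u)^{(K-1)K^s}$. Choose $A>0$ with $\gamma A<\log K$, and take $u=jA$ for $s=t-j$. Then
\[
K^{-t}e^{\Phi_t(\rho)}\ge D(A)\prod_{j=1}^tF(\rho-jA)^{(K-1)K^{t-j}},\qquad D(A)=\prod_{j\ge1}\frac1{1+(K-1)e^{-jA}}>0 .
\]
Let $\gamma<\gamma'<\log K/A$. Since $\rho_t(x)-tA\to\infty$, the numbers $\bar F(\rho_t(x)-jA)$ tend to $0$ uniformly in $j\le t$. By \eqref{eq:hazard}, they are at most $xK^{-t}e^{\gamma'jA}$ for large $t$. The logarithm of the product over $j\le t$ is therefore at least $-(1+o(1))\,x(K-1)\sum_{j\ge1}(e^{\gamma'A}/K)^j$. Letting $\gamma'\downarrow\gamma$,
\begin{equation}\label{eq:lowerdensity}
\liminf_{t\to\infty}K^{-t}e^{\Phi_t(\rho_t(x))}\ge D(A)\exp\Big(-x\,\frac{(K-1)e^{\gamma A}}{K-e^{\gamma A}}\Big).
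\end{equation}

\xhdr{Part (a)}
When $\gamma=0$ we may let $A\to\infty$, and the right side of \eqref{eq:lowerdensity} tends to $e^{-x}$. On $\{r>\rho_0\}$ we have $\pbest_t=p_0K^tF(r)^{K^t-1}$. The substitution $x=K^t\bar F(r)$ gives
\[
\int\min\{p_t,\pbest_t\}\ge\int_0^{K^t\bar F(\rho_0)}\min\Big\{K^{-t}e^{\Phi_t(\rho_t(x))},\,(1-xK^{-t})^{K^t-1}\Big\}\,dx .
\]
By Fatou's lemma, the lower limit is at least $\int_0^\infty e^{-x}dx=1$. Hence $\TV(p_t,\pbest_t)\to0$.

\xhdr{Part (b)}
By \eqref{eq:lowerdensity} with $x=1$, there is $c>0$ such that $\sP_t(r\ge q_t)\ge K^{-t}e^{\Phi_t(q_t)}\ge c$ for large $t$. Fix $j$ and apply \eqref{eq:sandwich} to the loop started at $p_{t-j}$. For large $t$,
\[
\sP_t(r\le q_{t-j}-1)\le c^{-1}h(1)^{-j}.
\]
By \eqref{eq:hazard}, $q_t-q_{t-j}\to j\log K/\gamma$, so this controls the lower tail of $r-q_t$. For the upper tail, $\sP_t(r>q_t+u)\le K^t\bar F(q_t+u)\to e^{-\gamma u}$. This proves tightness. Finally, the density of $r-q_t$ at $u$ is at most $K^te^{-V(q_t+u)}$, which tends to $\gamma e^{-\gamma u}$ locally uniformly. \qed

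\subsubsection{Additional lemma: replacing each model by one of its quantiles}

The next lemma needs no assumption on $p_0$ or $r$. Fix $\eps\in(0,1/2]$, and let
\[
m_s=\inf\{y:\sP_s(r\le y)\ge\eps\},\qquad N_t(\rho)=\sum_{s<t}k(\rho-m_s).
\]
Both $\sP_s(r\le m_s)$ and $\sP_s(r\ge m_s)$ are at least $\eps$. Since $H_s$ is increasing, the law of $r$ increases stochastically with $s$. So $(m_s)$ is nondecreasing.

\begin{lem}\label{lem:quantile}
There is $C=C(K,\eps)$ such that, for all $t\ge1$, $\rho\ge m_t-1$ and $j\in\{0,1,2\}$,
\[
\Big|\Phi_t^{(j)}(\rho)-\sum_{s<t}(\log h)^{(j)}(\rho-m_s)\Big|\le C\big(1+\sqrt{N_t(\rho)}\big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: each level is crossed quickly.} We claim that for $y\in\R$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:cross}
\sum_{s\ge0}\min\{\sP_s(r\le y),\ \sP_s(r\ge y+\delta)\}\le8/\delta .
\end{equation}
If either event is null, the sum is zero. Otherwise let $o_s=\sP_s(r\ge y+\delta)/\sP_s(r\le y)$. The $s$-th term is at most $\min\{o_s,1/o_s\}$, and $o_{s+1}\ge h(\delta)o_s$ by \eqref{eq:odds}. Summing two geometric series gives the bound
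\[
\frac{2}{1-1/h(\delta)}=\frac2{\kappa(1-e^{-\delta})}\le\frac8\delta .
\]

Let $d_s(y)=|\sP_s(r>y)-\one_{m_s>y}|\le1$. If $m_s\ge y+\delta$, then $d_s(y)=\sP_s(r\le y)$ and $\sP_s(r\ge y+\delta)\ge\eps$. So $d_s(y)$ is at most $1/\eps$ times the $s$-th term of \eqref{eq:cross}. If $m_s\le y-\delta$, then $d_s(y)\le\sP_s(r\ge y)$ and $\sP_s(r\le y-\delta)\ge\eps$, and the same holds with \eqref{eq:cross} taken at $y-\delta$. Therefore
\begin{equation}\label{eq:dsum}
\sum_{s:\,|m_s-y|\ge\delta}d_s(y)\le\frac{16}{\eps\delta}.
\end{equation}

\emph{Step 2: the total error.} Let $\sigma(u)=1/(1+e^{-u})$ and $\mathcal E_s(\rho)=\int\sigma'(y-\rho)d_s(y)\,dy$. We have $\int\sigma'=1$, $|\sigma''|\le\sigma'$, $|\sigma'''|\le\sigma'$ and $\sigma'(-u)\le k(u)$. In particular, $\sigma'(y-\rho)\le e\,k(\rho-m_s)$ when $|y-m_s|\le1$. Splitting each integral according to whether $|y-m_s|\ge\delta$, and using \eqref{eq:dsum},
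\[
\sum_{s<t}\mathcal E_s(\rho)\le\frac{16}{\eps\delta}+2e\delta N_t(\rho).
\]
With $\delta=\min\{1,N_t(\rho)^{-1/2}\}$, the right side is at most $C(1+\sqrt{N_t(\rho)})$.

\emph{Step 3: the error in one round.} We have $H_s^{(j)}(\rho)=K\E[f(Y_1,\dots,Y_{K-1})]$, where the $Y_i$ are independent rewards under $p_s$,
\[
f(y_1,\dots,y_{K-1})=\sigma^{(j)}(\rho-\log w),\qquad w=\sum_ie^{y_i}.
\]
Also $Kf(m_s,\dots,m_s)=h^{(j)}(\rho-m_s)$, and
\[
|\partial_if|\le\sigma'(\rho-\log w)\frac{e^{y_i}}{w}=\frac{e^{\rho+y_i}}{(e^\rho+w)^2}\le\sigma'(y_i-\rho).
\]
For a $C^1$ function $\chi$ with integrable derivative,
\[
\E[\chi(Y_i)]-\chi(m_s)=\int\chi'(y)\big(\sP_s(r>y)-\one_{m_s>y}\big)\,dy .
\]
Replacing the $Y_i$ by $m_s$ one at a time, we get $|H_s^{(j)}(\rho)-h^{(j)}(\rho-m_s)|\le K^2\mathcal E_s(\rho)$ for $j\le2$.

For $s<t$ we have $\rho\ge m_s-1$. So $h(\rho-m_s)\ge h(-1)$ and $H_s(\rho)\ge\eps^{K-1}h(-1)$. Both functions and their first two derivatives are bounded by $K$. On this range, each of $\log H$, $H'/H$ and $H''/H-(H'/H)^2$ is a Lipschitz function of $(H,H',H'')$. Hence
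\[
|(\log H_s)^{(j)}(\rho)-(\log h)^{(j)}(\rho-m_s)|\le C\mathcal E_s(\rho).
\]
Summing over $s<t$ and using Step 2 concludes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:light}}

As $\rho\to\infty$, the assumption gives
\begin{equation}\label{eq:tailfacts}
\frac{V'(\rho+u)}{V'(\rho)}\to e^{\nu u}\ \text{ locally uniformly in }u,\qquad-\log\bar F(\rho)=V(\rho)+\log V'(\rho)+o(1).
\end{equation}
The second relation is l'H\^opital's rule for $\bar F$ and $e^{-V}/V'$, using $V''/V'^2\to0$. We will also use $k'=-k(1-k)$, $|k'|\le k$, $|k''|\le k$ and $k(0)=\kappa$. Constants below do not depend on $t$.

\xhdr{Step 1: the density has one peak above any quantile}
Fix $\eps\in(0,1/2]$, and take $m_t$ and $N_t$ as in Lemma~\ref{lem:quantile}. Theorem~\ref{thm:any} gives $m_t\to\infty$. For large $t$, the law $\mu_t$ has density $e^{\varphi_t}$ on $J_t=[m_t-1,\infty)$, where $\varphi_t=\Phi_t-V$.

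Let $c_0=1-k(-1)\in(0,1)$. Since $k'\le-c_0k$ on $[-1,\infty)$, Lemma~\ref{lem:quantile} gives, on $J_t$,
\[
|\Phi_t'-N_t|\le C(1+\sqrt{N_t}),\qquad\Phi_t''\le-c_0N_t+C(1+\sqrt{N_t}).
\]
So there is a constant $B>0$ such that $\Phi_t''\le-\frac34c_0\Phi_t'$ at every point of $J_t$ where $\Phi_t'\ge B$. For large $t$, we have $V'\ge2B$ and $V''/V'\ge-c_0/4$ on $J_t$. The ratio $R_t=\Phi_t'/V'$ then satisfies
\[
R_t'\le-\tfrac12c_0R_t\le-\tfrac14c_0\qquad\text{at every point of }J_t\text{ where }R_t\ge\tfrac12 .
\]
Hence $z_t=\min\{\rho\in J_t:R_t(\rho)\le1\}$ exists. To the left of $z_t$ in $J_t$, we have $R_t(\rho)\ge1+\frac{c_0}4(z_t-\rho)$. To its right, $R_t(\rho)\le\max\{\frac12,1-\frac{c_0}4(\rho-z_t)\}$. Since $\varphi_t'=V'(R_t-1)$,
\begin{equation}\label{eq:peak}
\operatorname{sign}(z_t-\rho)\,\varphi_t'(\rho)\ge\tfrac14c_0\,V'(\rho)\min\{|\rho-z_t|,1\}\qquad(\rho\in J_t).
\end{equation}

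\xhdr{Step 2: collapse}
Fix $\eta\in(0,1)$, and let $\lambda_t=\frac14c_0\eta\inf_{J_t}V'$, which tends to infinity. By \eqref{eq:peak}, the density decreases on $[z_t,z_t+\eta]$, so it is at most $1/\eta$ at $z_t+\eta$. Beyond that point it decays exponentially at rate at least $\lambda_t$. Thus $\sP_t(r>z_t+\eta)\le1/(\eta\lambda_t)$. In the same way, $\sP_t(m_t-1\le r<z_t-\eta)\le1/(\eta\lambda_t)$. Since $\sP_t(r\in J_t)\ge1-\eps$,
\begin{equation}\label{eq:conc}
\sP_t(|r-z_t|\le\eta)\ge1-\eps-o(1).
\end{equation}
When $\eps<1/2$, this interval eventually contains the median of $\mu_t$. So $r$ is within $2\eta$ of the median with probability at least $1-\eps-o(1)$. As $\eps$ and $\eta$ are arbitrary, $r$ minus its median tends to $0$ in probability.

From now on $\eps=1/2$, so $m_t$ is the median. Put $a_t=V'(m_t)$, which tends to infinity. By \eqref{eq:conc}, $z_t-m_t\to0$. Since $p_{t+1}\le Kp_t$, the variable $r-m_t$ also tends to $0$ under $p_{t+1}$, so
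\begin{equation}\label{eq:steps}
m_{t+1}-m_t\to0 .
\end{equation}
For large $t$, the point $z_t$ is interior to $J_t$, so $\Phi_t'(z_t)=V'(z_t)\sim a_t$. Lemma~\ref{lem:quantile} gives $N_t(z_t)\sim a_t$. Since $|N_t'|\le N_t$,
\begin{equation}\label{eq:volterra}
N_t(m_t)=\sum_{s<t}k(m_t-m_s)\sim V'(m_t).
\end{equation}

\xhdr{Step 3: the number of rounds spent at each level}
We claim that for every continuous $f$ on $[0,\infty)$ with $f(u)=O(e^{-u})$,
\begin{equation}\label{eq:occupation}
\frac1{a_t}\sum_{s<t}f(m_t-m_s)\to\frac1{\hat k(\nu)}\int_0^\infty f(u)e^{-\nu u}\,du .
\end{equation}

Let $n(\rho)$ be the number of indices $s\ge0$ with $m_s\in[\rho-1,\rho]$. If $s'$ is the largest one, then $k(1)(n(\rho)-1)\le N_{s'}(m_{s'})$. By \eqref{eq:volterra} and \eqref{eq:tailfacts}, there is $\rho_1$ such that $n(\rho)\le CV'(\rho)$ for $\rho\ge\rho_1$. Enlarge $\rho_1$ so that $V'>0$ and $V''/V'\ge-1/2$ on $[\rho_1,\infty)$. Define the measures
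\[
\tau_t=\frac1{a_t}\sum_{s\ge0:\ m_s\ge\rho_1}\delta_{m_s-m_t}.
\]
The finitely many omitted indices contribute $o(1)$ to all the normalized sums in this step. The bound on $n$ gives
\begin{equation}\label{eq:taubounds}
\tau_t([y-1,y])\le Ce^{|y|/2}\quad(y\le0),\qquad\limsup_{t\to\infty}\tau_t([y-1,y])\le Ce^{\nu y}\quad(y\in\R).
\end{equation}
So $(\tau_t)$ is relatively compact for vague convergence. Let $\tau$ be its limit along a subsequence. By the second bound, the measure $\tilde\tau(du)=e^{-\nu u}\tau(du)$ has uniformly bounded mass on unit intervals. By the first, functions that are $O(e^u)$ as $u\to-\infty$ are uniformly integrable at $-\infty$ against the $\tau_t$.

Let $y$ be a point that is not an atom of $\tau$, and let $t'=\min\{s:m_s\ge m_t+y\}$. Then $t'\to\infty$, and $m_{t'}-m_t\to y$ by \eqref{eq:steps}. The indices $s<t'$ are exactly those with $m_s-m_t<y$. Along the subsequence,
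\[
\frac{N_{t'}(m_{t'})}{a_t}=\int_{u<y}k(m_{t'}-m_t-u)\,\tau_t(du)+o(1)\to\int_{u<y}k(y-u)\,\tau(du).
\]
By \eqref{eq:volterra} and \eqref{eq:tailfacts}, the left side also tends to $e^{\nu y}$. With $k_\nu(u)=k(u)e^{-\nu u}\one_{u>0}$, this says that $k_\nu*\tilde\tau=1$ almost everywhere.

We now use Wiener's Tauberian theorem \citep{wiener}: if the Fourier transform of $G\in L^1(\R)$ has no real zero, then the translates of $G$ span a dense subspace of $L^1(\R)$. Consequently, a bounded continuous function whose convolution with $G$ vanishes identically is zero. The theorem applies to $k_\nu$. Indeed, $\int k_\nu=\hat k(\nu)>0$, and $\int_0^\infty k_\nu(u)\sin(\xi u)\,du>0$ for every $\xi>0$, because $k_\nu$ is strictly decreasing on $(0,\infty)$.

For a continuous compactly supported $\chi$, the function $\chi*\tilde\tau-\hat k(\nu)^{-1}\int\chi$ is bounded and continuous. Its convolution with $k_\nu$ vanishes by Fubini's theorem, so it is zero. Therefore $\tau(du)=e^{\nu u}du/\hat k(\nu)$. This limit does not depend on the subsequence. It has no atom at $0$, so the indices with $m_s=m_t$ are negligible. With \eqref{eq:taubounds}, this proves \eqref{eq:occupation}.

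\xhdr{Step 4: the shape}
Let $(\rho_t)$ be any sequence with $\rho_t-m_t\to0$. By Lemma~\ref{lem:quantile}, \eqref{eq:volterra} and $|k''|\le k$,
\[
\varphi_t''(\rho_t)=\sum_{s<t}k'(m_t-m_s)-\nu a_t+o(a_t).
\]
Integration by parts gives $\int_0^\infty k'(u)e^{-\nu u}du=\nu\hat k(\nu)-\kappa$. So \eqref{eq:occupation} yields
\[
\varphi_t''(\rho_t)\sim-1/\tilde v_t,\qquad\tilde v_t=\frac{\hat k(\nu)}{\kappa a_t}\to0 .
\]
Since $\varphi_t'(z_t)=0$, Taylor's formula gives $\varphi_t(z_t+x\sqrt{\tilde v_t})-\varphi_t(z_t)\to-x^2/2$ for each $x$. By \eqref{eq:peak} and \eqref{eq:tailfacts}, this difference is at most $-c_1x^2$ when $|x|\sqrt{\tilde v_t}\le1/2$, for a constant $c_1>0$. Dominated convergence gives
\[
\sP_t(|r-z_t|\le1/2)\sim e^{\varphi_t(z_t)}\sqrt{2\pi\tilde v_t},
\]
and the left side tends to $1$. By Scheff\'e's lemma,
\begin{equation}\label{eq:shape}
\TV\big(\mu_t,\mathcal N(z_t,\tilde v_t)\big)\to0,\qquad\text{and moreover}\qquad\varphi_t(z_t)=O(\log a_t)=o(a_t).
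\end{equation}

\xhdr{Step 5: the position}
Let $\ell(u)=\log K-\log h(u)=\log(1+(K-1)e^{-u})$, so that $\ell'=-k$ and $\ell(0)=\log K$. Lemma~\ref{lem:quantile} with $j=0$, the relation $z_t-m_t\to0$ and \eqref{eq:occupation} give
\[
\Phi_t(z_t)=t\log K-\sum_{s<t}\ell(m_t-m_s)+o(a_t)=t\log K-(b+o(1))a_t,
\]
where $b=\hat k(\nu)^{-1}\int_0^\infty\ell(u)e^{-\nu u}du$. By \eqref{eq:shape}, $V(z_t)=\Phi_t(z_t)+o(a_t)$. Hence, by \eqref{eq:tailfacts}, for each fixed $u$,
\[
-\log\bar F(z_t+u)-t\log K=a_t\Big(\int_0^ue^{\nu y}dy-b+o(1)\Big).
\]
The left side is nondecreasing in $u$ and vanishes at $u=q_t-z_t$. So $q_t-z_t\to L$, where $\int_0^Le^{\nu y}dy=b$. If $\nu=0$, then $L=b=L_K(0)$. If $\nu>0$, integration by parts gives $\nu b=\log K/\hat k(\nu)-1$, so $L=L_K(\nu)$.

In both cases $e^{\nu L}=\log K/\hat k(\nu)$. Thus $V'(q_t)\sim a_t\log K/\hat k(\nu)$, which means that $\tilde v_t\sim v_t$. We may therefore replace $\tilde v_t$ by $v_t$ in \eqref{eq:shape}. \qed

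\end{document}
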